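# Tight Return Gap Bounds for Discrete Communication in Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents that exchange discrete messages instead of full observations lose part of their return. Chen, Lan and Joe-Wong (2023) bound this return gap by $O(\sqrt{\epsilon}\,nQ_{\max})$, where $n$ is the number of agents and $\epsilon$ is the average cosine-distance within clusters of action-value vectors that share a message. For the same $\epsilon$ and $Q_{\max}$, we determine the worst-case gap up to an absolute factor:
$$\Theta\Big(C\,Q_{\max}\min\big\{1,\ \sqrt{\kappa\epsilon n},\ n\sqrt{\epsilon}\big\}\Big).$$
Here $C$ is the constant already hidden in the earlier bound, and $\kappa$ is at most the size of a single agent's observation space. For local observation spaces of any fixed size, the factor $n$ therefore becomes $\sqrt n$, however the observations are correlated. Weighting the action-value vectors by square roots of probabilities removes both $C$ and $\kappa$, and gives the bound $2\sqrt{\hat\epsilon n}\,\hat Q_{\max}$ in the reweighted quantities. The matching lower bound holds even against encoders with memory and exponentially more labels.

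## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) under partial observability often relies on channels that carry a few bits per step. The RGMComm framework of Chen, Lan and Joe-Wong (2023) treats each message as a cluster label for a local observation, and bounds the lost return by the quality of the clustering. Its main result (their Theorem 3) replaces observations by messages one agent at a time and adds the $n$ losses. To keep that bound fixed as the team grows, the cosine-distance must shrink like $n^{-2}$.

We show that the losses can be added in quadrature, so that order $n^{-1}$ suffices. Our key step is to hide each agent's observation independently with a common probability, and to differentiate the team's value in that probability. In the derivative, all $n$ clustering errors are evaluated at one joint action and carry independent centered coefficients, so they partly cancel. This independence comes from the analysis, and none is required of the environment.

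Our contributions are:

- A return gap bound in the original quantities of RGMComm that improves theirs by a factor of order $\sqrt{n/\min\{\kappa,n\}}$. It is met by an explicit deterministic policy (Theorem 3).
- A reweighted clustering objective for which the gap is at most $2\sqrt{\hat\epsilon n}\,\hat Q_{\max}$, and is linear in $\hat\epsilon$ under an action gap (Theorem 5).
- A lower bound that matches Theorem 3 for all $n$, $\epsilon$ and $\kappa$. For the original vectors, the linear rate is necessary exactly when $\kappa$ is of order $n$ or larger (Theorem 6).

## 2 Related Work

**Guarantees for discrete communication.** The closest result is Theorem 3 of Chen, Lan and Joe-Wong (2023), whose clustering formulation we adopt. Chen et al. (2024) carry it over to decision-tree policies, again with a bound linear in $n$. Mostaani et al. (2020) treat message design as task-oriented compression. Sun et al. (2026) bound a receiver's one-step loss by the square root of a conditional reconstruction risk. Chauhan and Bera (2026) study how compression loss grows with the horizon for two agents. To our knowledge, no earlier work gives a cosine-distance bound sublinear in $n$, or a matching lower bound.

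**Techniques.** Lemma 1 uses the performance difference identity (Kakade and Langford 2002). Its two policies follow forward training (Ross and Bagnell 2010) and the self-consistent weighting of Van Roy (2006).

Lemma 2 adapts the interpolation and symmetrization by which Ivanisvili, van Handel and Volberg (2020) proved a dimension-free Pisier inequality on the cube; see Gordin (2024) for the biased cube. We interpolate along the diagonal of Owen's (1972) multilinear extension. What makes this possible for correlated observations is that the *lengths* of the action-value vectors supply a product measure.

Theorem 5 uses the commuting-projection estimate behind the truncated higher-order SVD (De Lathauwer, De Moor and Vandewalle 2000). Theorem 6 uses the index problem of one-way communication complexity (Kremer, Nisan and Ron 1999).

## 3 Preliminaries and Problem Formulation

**Dec-POMDP.** The state space $S$, joint action space $A=\prod_jA_j$ and joint observation space $\Omega=\prod_j\Omega_j$ are finite. The model has transitions $P(s'|s,a)$, observation kernel $O(o|s)$, reward $R(s,a)$ and initial distribution $\mu$. At each step, every agent $j$ broadcasts a label $m_j=g_j(o_j)\in M$, and then the agents act. All agents know $m=g(o)=(g_1(o_1),\dots,g_n(o_n))$. We write $o\sim m$ when $g(o)=m$.

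**Return gap.** For $\gamma<1$, put $\langle x_t\rangle=(1-\gamma)\sum_{t\ge0}\gamma^tx_t$ and $J(\pi)=\langle\mathbb E_\pi R_t\rangle$. Let $\pi^*(a|o)$ be any stationary policy with access to all observations, for instance an optimal one. Let $V^*(s)$ and $Q^*(s,a)$ be its value functions. The return gap of a communicating policy $\pi$ is $J(\pi^*)-J(\pi,g)$.

The case $\gamma=1$ denotes the average return. Here $\langle x_t\rangle$ is the limit of $N^{-1}\sum_{t<N}x_t$ along a sequence of horizons chosen for $\pi$, on which the average reward tends to its lower limit and the averaged laws of $(s_t,a_t)$ converge. In this case we assume that $\pi^*$ has the same average return $J^*$ from every state. Then $V^*$ denotes a relative value function and $Q^*=R-J^*+PV^*$. All results cover both criteria.

**Action-value vectors.** Let $d^\pi(s)=\langle\Pr_\pi(s_t=s)\rangle$, and define
$$d(o)=\sum_s d^\pi(s)O(o|s),\qquad T(o,a)=\sum_s d^\pi(s)O(o|s)Q^*(s,a).$$
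Set $Q^*(o,a)=T(o,a)/d(o)$, with value $0$ if $d(o)=0$. This is the usual action-value when $o$ determines the state. Let $d_j$ be the $j$th marginal of $d$.

As in RGMComm, the vector of $x\in\Omega_j$ and the center of its cluster are
$$\bar Q_j(x)=\big[\,d(o_{-j}|x)\,Q^*(x,o_{-j},a)\,\big]_{o_{-j},a},\qquad \bar H_j(m_j)=\mathbb E_{x\sim d_j}\big[\bar Q_j(x)\mid g_j(x)=m_j\big].$$
We then put
$$\epsilon_j(x)=1-\cos\angle\big(\bar Q_j(x),\bar H_j(g_j(x))\big),\qquad \epsilon=\frac1n\sum_{j}\sum_xd_j(x)\epsilon_j(x),\qquad Q_{\max}=\max_{j,x}\|\bar Q_j(x)\|_2 .$$
Unvisited observations get the zero vector. We set $\epsilon_j(x)=0$ if $\bar Q_j(x)=0$, and $\epsilon_j(x)=1$ if only the center vanishes.

**Two constants.** Let
$$C=\max_j\sqrt{|\Omega_{-j}|},\qquad \kappa=\max_{j,x}|\Omega_j|\,d_j(x).$$
The proof of RGMComm uses $\sum_{o_{-j}}\max_aX(o_{-j},a)\le C\|X\|_2$ with an unspecified constant, and the value above is the smallest valid one. Written out, its bound is thus of order $Cn\sqrt\epsilon\,Q_{\max}$.

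The number $\kappa$ depends only on the marginals. It lies between $1$ and $\max_j|\Omega_j|$, and equals $1$ for uniform marginals, whatever the correlations.

## 4 Upper-Bounding the Return Gap

This section gives the statements, proof sketches and an example. Complete proofs are in Appendix A.

Define the best value attainable from the messages, and the resulting loss, by
$$\Psi(T)=\sum_m\max_a\sum_{o\sim m}T(o,a),\qquad L(T)=\sum_o\max_aT(o,a)-\Psi(T).$$
Call $\pi$ **greedy** if $\langle\mathbb E_\pi Q^*(s_t,a_t)\rangle\ge\Psi(T)$, where $T$ is formed from the visitation of $\pi$ itself. The RGMComm argument (its Eq. (8)) presupposes a policy that is greedy for its own visitation. Since this requirement is circular, we first show that it can be met.

**Lemma 1 (Policy Change and Greedy Policies).** *Every greedy policy satisfies*
$$J(\pi^*)-J(\pi,g)\le L(T).\tag{1}$$
*For every $g$ there is a deterministic greedy policy $a_t=\sigma_t(m_t)$. For $\gamma<1$ there is also a stationary greedy policy that uses shared randomness.*

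**Proof Sketch.** Unrolling $V^*$ gives (1). For existence, choose $\sigma_t$ greedily for the state distribution produced by $\sigma_0,\dots,\sigma_{t-1}$, and use the convexity of $\Psi$.

An optimal communicating policy that may use the time step does at least as well. It therefore obeys every bound below, with the right-hand side evaluated along the greedy policy. Some coordination device is needed: Appendix A.6 shows that (1) can fail for every stationary policy with only private randomness.

The next lemma treats all agents at once. Write $\mathrm{sp}(v)=\max_av(a)-\min_av(a)$, and note that $\mathrm{sp}(v)\le\sqrt2\|v\|_2$.

**Lemma 2 (Joint Impact of Communication).** *For each $j$, take any $u_j:\Omega_j\to[0,\infty)$ and any real function $H_j$, and define the residual*
$$W_j(o,a)=T(o,a)-u_j(o_j)\,H_j(g_j(o_j),o_{-j},a).$$
*Then*
$$L(T)\le\frac94\sum_o\Big(\sum_{j}\|W_j(o,\cdot)\|_2^2\Big)^{1/2},\tag{2}$$
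$$L(T)\le\frac{16}5\sqrt{\ln|A|}\,\sum_o\Big(\sum_{j}\mathrm{sp}(W_j(o,\cdot))^2\Big)^{1/2}.\tag{3}$$

**Proof Sketch.**

*Step 1: Hiding observations at random.* Keep each $o_j$ with probability $q$, and otherwise redraw it within its cluster in proportion to $u_j$. Then act optimally for the result. At $q=1$ this is full observability, and at $q=0$ only the messages are used.

*Step 2: Differentiating.* The derivative in $q$ has one term per agent. In the $j$th term, $u_jH_j$ cancels exactly and only $W_j$ remains.

*Step 3: Adding in quadrature.* The remaining terms have independent centered coefficients, so a second-moment estimate applies.

**Theorem 3.** *In an $n$-agent Dec-POMDP, for any message functions $g$, every greedy policy satisfies*
$$J(\pi^*)-J(\pi,g)\le\frac92\,C\,Q_{\max}\min\big\{1,\ \sqrt{\kappa\epsilon n},\ n\sqrt\epsilon\big\}.\tag{4}$$
*Moreover, with $w_j(x)=|\Omega_j|d_j(x)$,*
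$$J(\pi^*)-J(\pi,g)\le\frac92\,Q_{\max}\Big(\sum_j|\Omega_{-j}|\sum_xd_j(x)\min\{w_j(x),n\}\,\epsilon_j(x)\Big)^{1/2}.\tag{5}$$

**Proof Sketch.** In Lemma 2, take $H_j$ to be the normalized cluster center and $u_j(x)=d_j(x)\|\bar Q_j(x)\|_2$. The squared residuals are then weighted cosine-distances, and a weighted Cauchy–Schwarz inequality finishes the proof.

**Remark 4.** Theorem 3 holds for every alphabet size. Up to an absolute factor it is never weaker than the RGMComm bound, and it is stronger by order $\sqrt n$ for local observation spaces of bounded size.

As in RGMComm, $Q_{\max}$ involves a Euclidean norm over joint actions. Inequality (3) avoids this. For example, if $d$ is a product distribution, take $W_j=d\cdot(Q^*-\mathbb E_d[Q^*|m_j,o_{-j}])$. Jensen's inequality then bounds the gap by
$$\frac{16}5\Big(\ln|A|\sum_j\mathbb E_d\,\mathrm{sp}\big(Q^*-\mathbb E_d[Q^*|m_j,o_{-j}]\big)^2\Big)^{1/2}.$$

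The constants $C$ and $\kappa$ arise from placing probabilities inside a Euclidean norm. They disappear if we cluster the vectors
$$\hat Q_j(x)=\big[\sqrt{d(o_{-j}|x)}\;Q^*(x,o_{-j},a)\big]_{o_{-j},a}.$$
Define $\hat\epsilon$ and $\hat Q_{\max}$ from these vectors exactly as $\epsilon$ and $Q_{\max}$ were defined. Then $\hat Q_{\max}\le\max_o\|Q^*(o,\cdot)\|_2$. If $d$ is uniform, then $\hat\epsilon=\epsilon$ and $\hat Q_{\max}=CQ_{\max}$. In general the two objectives differ.

**Theorem 5.** *In an $n$-agent Dec-POMDP, for any $g$, every greedy policy satisfies*
$$J(\pi^*)-J(\pi,g)\le2\sqrt{\hat\epsilon n}\;\hat Q_{\max}.$$
*If at every visited $o$ each non-maximal entry of $Q^*(o,\cdot)$ is at least $\Delta>0$ below the maximum, the gap is also at most $4n\hat\epsilon\,\hat Q_{\max}^2/\Delta$.*

**Proof Sketch.** Each agent's clustering defines an orthogonal projection of the same array $\sqrt{d(o)}\,Q^*(o,a)$. These projections commute, so their squared errors are subadditive. After all are applied, a maximizing action can be read from the messages.

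**An illustrative example.** One hundred senders observe independent fair signs $y_j$ and each send a constant label. A receiver observes an irrelevant fair sign and picks $a=\pm1$, with $Q^*=1+0.01\,a\sum_jy_j$. Here $CQ_{\max}=\hat Q_{\max}\approx1.42$, and each sender has cosine-distance $\epsilon_j\approx4.95\times10^{-5}$.

Adding the one-agent bounds $C\sqrt{2\epsilon_j}\,Q_{\max}$ gives $1.41$. Theorem 5 gives $0.20$. The true gap is $0.01\,\mathbb E|\sum_jy_j|\approx0.08$.

## 5 Lower-Bounding the Return Gap

Neither a sharper analysis nor a better encoder can improve (4) by more than an absolute factor. A *scheme with $K$ labels* is any protocol in which, at each step, the agents simultaneously broadcast one of $K$ labels and then act. Messages and actions may depend on the whole past and on shared randomness.

**Theorem 6.** *Let $n\ge2$, $\epsilon_0>0$, $\kappa_0\ge1$ and $\gamma\in[0,1]$, and let $\ell\ge200$ be an integer. There are an $n$-agent Dec-POMDP with policy-independent visitation and message functions $g$ with at most $2\ell$ labels such that:*

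1. *$Q_{\max}>0$, $\kappa\le\kappa_0$, and $\epsilon_j(x)\le\epsilon_0$ for all $j$ and $x$.*
2. *Relative to the optimal $\pi^*$, every scheme with at most $e^{\ell/32}$ labels has return gap at least*
$$\frac1{16}\,C\,Q_{\max}\min\big\{1,\ \sqrt{\kappa_0\epsilon_0n},\ n\sqrt{\epsilon_0}\big\}.$$

*For $\kappa_0=1$, the distribution $d$ is uniform.*

Since $2\ell\le e^{\ell/32}$, this covers every policy that uses $g$. The case $\kappa_0=1$ shows that the first bound of Theorem 5 is also tight, up to an absolute factor, when $\hat\epsilon n\le1$.

**Proof Sketch.** A receiver must guess the sign of a sum of bits held by the senders. Only the receiver knows which of each sender's $\ell$ bits matters, so short messages reveal little about the sum. Activating the senders only rarely produces the dependence on $\kappa$.

## 6 Conclusion

We have determined, up to an absolute factor, the worst-case return gap implied by cosine clustering of action-value vectors. It grows as $\sqrt n$ unless some local observation is far more frequent than under a uniform distribution. Square-root weighting gives the $\sqrt n$ rate in all cases. The results are theoretical, and testing the reweighted objective with learned critics is left for future work.

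## Appendix A: Theoretical Content

### A.1 Proof of Lemma 1

For $\gamma<1$, we have $\mathbb E\,Q^*(s_t,a_t)=\mathbb E[R_t+\gamma V^*(s_{t+1})]$ under any policy. Telescoping gives
$$J(\pi^*)-J(\pi,g)=\big\langle\mathbb E_\pi[V^*(s_t)-Q^*(s_t,a_t)]\big\rangle.\tag{6}$$
For $\gamma=1$, the same identity follows from $\mathbb E\,Q^*(s_t,a_t)=\mathbb E[R_t-J^*+V^*(s_{t+1})]$, because the boundary term is $O(1/N)$.

In both cases $V^*(s)=\sum_{o,a}O(o|s)\pi^*(a|o)Q^*(s,a)$, so
$$\langle\mathbb E_\pi V^*(s_t)\rangle=\sum_{o,a}\pi^*(a|o)T(o,a)\le\sum_o\max_aT(o,a).$$
Together with the definition of a greedy policy, this proves (1).

*The deterministic policy.* The rules $\sigma_0,\dots,\sigma_{t-1}$ determine the law of $s_t$. Put
$$T_t(o,a)=\sum_s\Pr(s_t=s)O(o|s)Q^*(s,a),\qquad\sigma_t(m)\in\arg\max_a\sum_{o\sim m}T_t(o,a).$$
Each agent plays its own component of $\sigma_t(m_t)$. Then $\mathbb E\,Q^*(s_t,a_t)=\Psi(T_t)$ and $T=\langle T_t\rangle$. Since $\Psi$ is convex and continuous, $\langle\Psi(T_t)\rangle\ge\Psi(T)$. The policy is therefore greedy.

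*The stationary policy.* Let $\gamma<1$, and let $\sigma$ range over maps from $M^n$ to distributions on $A$. The array $T^\sigma$ of the stationary policy $\sigma$ is continuous in $\sigma$. Map $\sigma$ to the set of $\sigma'$ that maximize $\sum_{o,a}\sigma'(a|g(o))T^\sigma(o,a)$. This correspondence on a compact convex set has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, and a fixed point is greedy. ∎

### A.2 Proof of Lemma 2

*Step 1.* Fix a joint message $m$ whose cell $B=\prod_jB_j$, with $B_j=g_j^{-1}(m_j)$, is nonempty. On $B_j$ write $u_j=U_jp_j$, where $U_j\ge0$ is a number and $p_j$ is a probability distribution. If $u_j$ vanishes on $B_j$, take any $p_j$. For each $o$, fix $\alpha(o)\in\arg\max_aT(o,a)$.

Draw $o'\sim\prod_jp_j$. For $\xi\in\{0,1\}^n$, let $o^\xi$ have $j$th coordinate $o_j$ if $\xi_j=1$, and $o'_j$ otherwise. For an array $G$, define
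$$v_G(\xi)=\sum_{o\in B}\mathbb E_{o'}\,G\big(o,\alpha(o^\xi)\big).$$
Let $\mathbb E_q$ denote expectation over independent Bernoulli$(q)$ variables $\xi_j$, and put $\phi(q)=\mathbb E_qv_T(\xi)$. Then
$$\phi(1)=\sum_{o\in B}\max_aT(o,a),\qquad\phi(0)=\mathbb E_{o'}\sum_{o\in B}T(o,\alpha(o'))\le\max_a\sum_{o\in B}T(o,a).$$
So the cell contributes at most $\phi(1)-\phi(0)$ to $L(T)$.

*Step 2.* Differentiating the Bernoulli weights gives, for $0<q<1$,
$$\phi'(q)=\frac1{q(1-q)}\sum_j\mathbb E_q\big[(\xi_j-q)\,v_T(\xi)\big].\tag{7}$$
By the definition of $W_j$,
$$v_{T-W_j}(\xi)=U_j\sum_{o_{-j}\in B_{-j}}\mathbb E_{o_j\sim p_j}\mathbb E_{o'}\,H_j\big(m_j,o_{-j},\alpha(o^\xi)\big).$$
In this expression $o_j$ and $o_j'$ have the same law, both are independent of $o'_{-j}$, and they enter only through $o^\xi_j$. Hence $v_{T-W_j}$ does not depend on $\xi_j$, and $\mathbb E_q[(\xi_j-q)v_{T-W_j}(\xi)]=0$.

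We may therefore replace $v_T$ by $v_{W_j}$ in the $j$th term of (7). With $Y_q(o,a)=\sum_j(\xi_j-q)W_j(o,a)$, we obtain
$$q(1-q)\,\phi'(q)=\sum_{o\in B}\mathbb E_q\mathbb E_{o'}\,Y_q\big(o,\alpha(o^\xi)\big)\le\sum_{o\in B}\mathbb E_q\max_aY_q(o,a).$$
Integrating and summing over cells gives
$$L(T)\le\sum_o\int_0^1\frac{\mathbb E_q\max_aY_q(o,a)}{q(1-q)}\,dq.\tag{8}$$

*Step 3.* Let $I=\int_0^1(q(1-q))^{-1/2}dq=3.1415\ldots$ The array $Y_{1-q}$ under $\mathbb E_{1-q}$ has the same law as $-Y_q$ under $\mathbb E_q$. So $\max_aY_q$ may be replaced by $\frac12\mathrm{sp}(Y_q)$ in (8). Since the variables $\xi_j-q$ are independent and centered,
$$\mathbb E_q\,\mathrm{sp}(Y_q(o,\cdot))\le\big(2\,\mathbb E_q\|Y_q(o,\cdot)\|_2^2\big)^{1/2}=\Big(2q(1-q)\sum_j\|W_j(o,\cdot)\|_2^2\Big)^{1/2}.$$
As $I/\sqrt2<9/4$, this proves (2).

For (3), fix $o$ and let $c_j=\mathrm{sp}(W_j(o,\cdot))$. Subtracting a constant from $W_j(o,\cdot)$ leaves $\mathbb E_q\max_aY_q$ unchanged, so we may assume $|W_j(o,a)|\le c_j/2$. Let $\xi'$ be an independent copy of $\xi$, and let $\eta_j$ be independent fair signs. Jensen's inequality and symmetry give
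$$\mathbb E_q\max_aY_q(o,a)\le\mathbb E\max_a\sum_j\eta_j|\xi_j-\xi_j'|\,W_j(o,a).$$
Conditionally on $\xi$ and $\xi'$, apply the standard sub-Gaussian maximal inequality
$$\mathbb E\max_a\sum_j\eta_jz_{ja}\le\Big(2\ln|A|\,\max_a\sum_jz_{ja}^2\Big)^{1/2}.$$
Using Jensen's inequality again and $\mathbb E(\xi_j-\xi_j')^2=2q(1-q)$, we get
$$\mathbb E_q\max_aY_q(o,a)\le\Big(q(1-q)\ln|A|\sum_jc_j^2\Big)^{1/2}.$$
As $I<16/5$, inequality (8) yields (3). ∎

### A.3 Proof of Theorem 3

For nonzero vectors $v$ and $h$,
$$\Big\|v-\|v\|_2\frac h{\|h\|_2}\Big\|_2^2=2\|v\|_2^2\,\big(1-\cos\angle(v,h)\big).\tag{9}$$
Take $u_j(x)=d_j(x)\|\bar Q_j(x)\|_2$ and $H_j(m_j,\cdot)=\bar H_j(m_j)/\|\bar H_j(m_j)\|_2$. Use $H_j(m_j,\cdot)=0$ if the center vanishes or the label is never sent.

The slice of $T$ at $o_j=x$ is $d_j(x)\bar Q_j(x)$. So (9), together with our conventions for zero vectors, gives
$$\sum_{o_{-j}}\|W_j(x,o_{-j},\cdot)\|_2^2\le2\,d_j(x)^2\,\epsilon_j(x)\,Q_{\max}^2.\tag{10}$$

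Define
$$\lambda(o)=\frac{n+\sum_jw_j(o_j)}{2n|\Omega|}.$$
This is a probability distribution, because $\sum_ow_j(o_j)=|\Omega|$. For each $j$ it satisfies $1/\lambda(o)\le2n|\Omega|/(n+w_j(o_j))$. By Cauchy–Schwarz, (10) and the identity $|\Omega|d_j(x)=|\Omega_{-j}|w_j(x)$,
$$\begin{aligned}\Big[\sum_o\Big(\sum_j\|W_j(o,\cdot)\|_2^2\Big)^{1/2}\Big]^2&\le\sum_j\sum_o\frac{\|W_j(o,\cdot)\|_2^2}{\lambda(o)}\\&\le4Q_{\max}^2\sum_j|\Omega_{-j}|\sum_x\frac{n\,w_j(x)}{n+w_j(x)}\,d_j(x)\epsilon_j(x).\end{aligned}$$
Since $nw/(n+w)\le\min\{w,n\}$, inequalities (1) and (2) give (5). Using $w_j(x)\le\kappa$ and $|\Omega_{-j}|\le C^2$ then gives the last two terms of the minimum in (4).

For the first term, Cauchy–Schwarz gives
$$L(T)\le\sum_o\mathrm{sp}(T(o,\cdot))\le\sqrt2\sum_xd_1(x)\sqrt{|\Omega_{-1}|}\,\|\bar Q_1(x)\|_2\le\sqrt2\,CQ_{\max}.\qquad∎$$

### A.4 Proof of Theorem 5

Let $\Gamma(o,a)=\sqrt{d(o)}\,Q^*(o,a)$. Its slice at $o_j=x$ is $\sqrt{d_j(x)}\,\hat Q_j(x)$. Let $u_j(x)\ge0$ be the norm of this slice.

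Let $\mathcal U_j\subseteq\mathbb R^{\Omega_j}$ be the span of the functions $u_j\mathbf 1\{g_j=m_j\}$ for $m_j\in M$. Let $\Pi_j$ be the operator on $\mathbb R^{\Omega\times A}$ that projects the $j$th tensor factor orthogonally onto $\mathcal U_j$.

Every array of the form $u_j(o_j)H_j(g_j(o_j),o_{-j},a)$ lies in the range of $\Pi_j$. Choosing the normalized cluster centers for $H_j$ and using (9) gives
$$\sum_j\|\Gamma-\Pi_j\Gamma\|_2^2\le2n\hat\epsilon\,\hat Q_{\max}^2.$$

The $\Pi_j$ act on different factors, so they commute and share an orthonormal eigenbasis. Put $\Pi=\Pi_1\cdots\Pi_n$. For eigenvalues $e_j\in\{0,1\}$ we have $1-\prod_je_j\le\sum_j(1-e_j)$. Hence
$$\|\Gamma-\Pi\Gamma\|_2^2\le2n\hat\epsilon\,\hat Q_{\max}^2.$$

The range of $\Pi$ is $\mathcal U_1\otimes\cdots\otimes\mathcal U_n\otimes\mathbb R^A$. Thus $\Pi\Gamma(o,a)=G(g(o),a)\prod_ju_j(o_j)$ for some function $G$. Choose $\sigma(m)\in\arg\max_aG(m,a)$. Since every $u_j$ is nonnegative, $\sigma(g(o))$ maximizes $\Pi\Gamma(o,\cdot)$.

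The loss $\delta(o)=\max_aQ^*(o,a)-Q^*(o,\sigma(g(o)))$ therefore satisfies
$$\sqrt{d(o)}\,\delta(o)\le\mathrm{sp}\big((\Gamma-\Pi\Gamma)(o,\cdot)\big)\le\sqrt2\,\|(\Gamma-\Pi\Gamma)(o,\cdot)\|_2 .$$
Squaring and summing gives $\mathbb E_d\delta^2\le4n\hat\epsilon\,\hat Q_{\max}^2$.

Finally, $L(T)\le\mathbb E_d\delta\le(\mathbb E_d\delta^2)^{1/2}$. Under the action gap, $\delta\le\delta^2/\Delta$ at every visited $o$. Both claims now follow from (1). ∎

### A.5 Proof of Theorem 6

When the state is the joint observation, any array $Q$ is the optimal action-value function for the reward
$$R(s,a)=Q(s,a)-\gamma\sum_{s'}P(s'|s,a)\max_{a'}Q(s',a').\tag{11}$$
Indeed, $Q$ then solves the optimality equation, with $J^*=0$ when $\gamma=1$. It thus suffices to specify the transitions and $Q^*$.

*Step 1: The instance.* Put
$$k=\min\{\lfloor\kappa_0\rfloor,\,n-1\},\qquad r=\sqrt{(n-1)/k}\ge1,\qquad\theta=\min\{k\sqrt{2\epsilon_0},\,1/r\}.$$
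Agent $j$ observes
$$o_j=(z_j,y_j,i_j)\in\{1,\dots,k\}\times\{\pm1\}^\ell\times\{1,\dots,\ell\}.$$
Call the observation *active* if $z_j=1$, and write $b_j=\mathbf 1\{z_j=1\}$. Agent $n$ is the receiver and chooses $a\in\{\pm1\}$. The other agents are senders and have one action each.

Let $\nu$ be uniform on $\Omega$, and let $Z$ be the event that all $n$ observations are active. The state is $o$. At every step, including the first, it is drawn afresh from
$$d=\tfrac12\nu+\tfrac12\nu(\cdot\mid Z).$$
Define
$$X=\sum_{j<n}b_j\,y_j(i_n),\qquad F(o,a)=k^{(n+1)/2}\,\mathbf 1_Z+\theta aX,\qquad Q^*(o,a)=\frac{\nu(o)}{d(o)}F(o,a).$$
The messages are $g_j=b_j$ for $j<n$ and $g_n=(b_n,i_n)$. They use at most $2\ell$ labels.

We have $w_j(x)=(k+1)/2$ for active $x$, and $w_j(x)=1/2$ otherwise. Hence $\kappa\le k\le\kappa_0$. If $k=1$, then $d=\nu$.

*Step 2: The scale.* Since $T=F/|\Omega|$ and all local observation spaces have the same size,
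$$C^2\|\bar Q_j(x)\|_2^2=\frac{\mathbb E_\nu\big[\sum_aF(o,a)^2\mid o_j=x\big]}{w_j(x)^2}=\frac{2\big(k^2b_j+\theta^2\,\mathbb E_\nu[X^2\mid o_j=x]\big)}{w_j(x)^2}.$$
Now $\mathbb E_\nu[X^2\mid o_j=x]\le r^2+b_j$ and $\theta\le1/r\le1$. For active $x$, the right-hand side is at most $8(k^2+2)/(k+1)^2\le8$. For inactive $x$, it is also at most $8$. Thus
$$0<CQ_{\max}\le2\sqrt2.\tag{12}$$

*Step 3: The cosine-distances.* The marginal $d_j$ is constant on each cluster, so angles can be computed from the slices of $F$ and their unweighted means. The slices coincide within each cluster of the receiver and within the inactive cluster of each sender. In these clusters $\epsilon_j(x)=0$.

In the active cluster of sender $j$, each slice has the form $G+\theta a\,y_j(i_n)$, where
$$G=k^{(n+1)/2}\prod_{j'\ne j}b_{j'}+\theta a\sum_{j'<n,\ j'\ne j}b_{j'}y_{j'}(i_n)$$
is the cluster mean. Use the inner product $\mathbb E_{o_{-j}\sim\nu}\sum_a$, which is a multiple of the Euclidean one.

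The perturbation $\theta a\,y_j(i_n)$ is orthogonal to the first part of $G$ because of the sum over $a$. It is orthogonal to the second part because each $y_{j'}$ is centered. Its squared norm is $2\theta^2$, while that of $G$ is at least $2k^2$. Therefore
$$\epsilon_j(x)\le1-(1+\theta^2/k^2)^{-1/2}\le\frac{\theta^2}{2k^2}\le\epsilon_0 .$$

*Step 4: The loss of an arbitrary scheme.* Fix a time step. Condition on the past and on all random seeds, which are independent of the current $o$. Each message $m_j$ is now a function of $o_j$ with at most $K\le e^{\ell/32}$ values. The action $a$ is a function of $o_n$ and the messages. The expected loss at this step is
$$\mathbb E_d[V^*(o)-Q^*(o,a)]=\theta\,\mathbb E_\nu\big[|X|-aX\big].\tag{13}$$
All expectations below are under $\nu$, under which the agents' observations are independent.

We have $\mathbb EX^2=r^2$ and $\mathbb EX^4\le r^2+3r^4\le4r^4$. Hölder's inequality gives
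$$\mathbb E|X|\ge\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\ge\frac r2.$$

Next, for a label $c$ with $p_c=\Pr(m_j=c\mid z_j=1)>0$, let
$$\psi_j(c)=\mathbb E[y_j\mid z_j=1,\ m_j=c]\in\mathbb R^\ell.$$
Set $\psi_j(c)=0$ for the other labels. For $\psi=\psi_j(c)$, Jensen's inequality and $\cosh t\le e^{t^2/2}$ give the usual level-one estimate
$$p_c\,e^{\|\psi\|_2^2}\le\mathbb E\,e^{\psi\cdot y_j}\le e^{\|\psi\|_2^2/2}.$$
So $\|\psi_j(c)\|_2^2\le2\ln(1/p_c)$, and
$$\sum_cp_c\|\psi_j(c)\|_2^2\le2\ln K\le\ell/16.$$

Let $\mathcal G$ be the $\sigma$-field generated by $o_n$ and $(z_j,m_j)_{j<n}$. Then
$$\mathbb E[X\mid\mathcal G]=\sum_{j<n}b_j\,\psi_j(m_j)(i_n).$$
Given $i_n$, these summands are independent and centered. Since $i_n$ is uniform,
$$\mathbb E\big(\mathbb E[X\mid\mathcal G]\big)^2\le(n-1)\cdot\frac1k\cdot\frac1\ell\cdot\frac\ell{16}=\frac{r^2}{16}.$$
The action is $\mathcal G$-measurable, so $\mathbb E[aX]\le r/4$.

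By (13) and (6), the return gap is at least
$$\frac{\theta r}4=\frac14\min\big\{1,\sqrt{2\epsilon_0k(n-1)}\big\}\ge\frac1{4\sqrt2}\min\big\{1,\sqrt{\epsilon_0n\min\{\kappa_0,n\}}\big\}.$$
Here we used $k\ge\frac12\min\{\kappa_0,n\}$ and $n-1\ge n/2$. Combining this with (12) proves the theorem. ∎

### A.6 Why Lemma 1 Needs a Coordination Device

Take $\gamma=1$, three agents and a single label. Agents 2 and 3 observe nothing and choose $a_2,a_3\in\{\pm1\}$. The state lists the last $N$ actions of agent 2, and $\bar s$ denotes their mean. Agent 1 observes the state and has one action. Using (11), set
$$Q^*=\begin{cases}-a_2\bar s&\text{if }a_2=a_3,\\-2&\text{otherwise.}\end{cases}$$

A stationary policy with private randomness is described by the means $p_2,p_3\in[-1,1]$ of the two actions. After $N$ steps, $\bar s$ has mean $p_2$ and variance at most $1/N$, and it is independent of the current actions. Hence
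$$L(T)=\mathbb E|\bar s|-|p_2|\le N^{-1/2}.$$
By (6), however, the return gap equals
$$\mathbb E|\bar s|+\tfrac12p_2(p_2+p_3)+1-p_2p_3\ \ge\ 1+|p_2|-\tfrac12p_2p_3\ \ge\ 1 .$$

For $N\ge2$, inequality (1) thus fails for every such policy. In this example (1) coincides with Eq. (8) of Chen, Lan and Joe-Wong (2023) for agent 1, so their argument also needs a device such as the time step or shared randomness.
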